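# Approximation of Total Variation on Periodic Grids via Localized High-Pass Graph Filters: A Square-Root Barrier Only in Dimension Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed recovery of piecewise smooth graph signals often uses the penalty $\|\mathbf H\mathbf x\|_1$ in place of the total variation over the edges, where $\mathbf H$ is a high-pass filter with one real output per vertex. We determine, up to logarithmic factors, how faithful this substitution can be on the periodic grid $\mathbb Z_n^d$. Faithfulness is measured by the distortion, the ratio of the two best constants in the equivalence between the penalties. For $d=2$, every such filter of geodesic-width $\sigma\le n/2$ has distortion at least $c\sqrt{\nu/\log\nu}$, where $\nu=n/\sigma$. Its coefficients may have either sign and may vary arbitrarily between vertices. An explicit filter matches this bound up to logarithmic factors. For every fixed $d\ge3$ the barrier disappears: we construct a filter of geodesic-width at most $4d$ with distortion $O(\log^2n)$. Thus the optimal distortion at a fixed width $\sigma\ge4d$ grows like a positive power of $n$ in dimension two and in no other dimension.**

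Keywords: Graph signal recovery, Total variation, High-pass graph filter, Geodesic-width, Lower bound.

## I. Introduction

Measurements from a sensor network are often smooth within regions and discontinuous across their borders. A standard way to recover such signals is to penalize the total variation, the sum of the absolute differences across all edges [4], [5]. In graph signal processing it is also common to filter the signal first and penalize the $\ell_1$-norm of the output [1]-[3]. The output is again a graph signal, and it can be computed by exchanges between nearby vertices if the filter is localized.

Jiang, Tay, Sun and Ouyang [1] give a general form of the second approach. Their non-smoothness measure admits any filter that annihilates constants, and their distributed algorithms require that the filter has small geodesic-width. They work with spline filters and point out that other filters could be used. This paper asks how close any admissible filter can bring their $\ell_1$ penalty to the total variation.

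### A. Notation

Bold letters denote vectors and matrices. The all-one vector is $\mathbf 1$, the indicator of a set $A$ is $\mathbf 1_A$, and the unit impulse at $v$ is $\boldsymbol\delta_v$. The mean of $\mathbf x$ over $A$ is $\bar x_A$. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the dimension $d$ unless stated otherwise.

### B. Problem statement and related work

The mixed-norm recovery problem in [1, (V.1)] is

$$\min_{\mathbf x}\ \frac12\|\mathbf B_{\mathcal M}\mathbf x-\tilde{\mathbf b}_{\mathcal M}\|_2^2+\alpha\|\mathbf H\mathbf x\|_1+\beta\|\mathbf x-\mathbf x_{\rm p}\|_2^2. \tag{I.1}$$

Here $\mathbf B_{\mathcal M}$ selects the uncorrupted vertices, $\tilde{\mathbf b}_{\mathcal M}$ holds their measurements, $\mathbf x_{\rm p}$ is a prediction from earlier snapshots, and $\mathbf H$ is a square matrix with $\mathbf H\mathbf 1=\mathbf 0$. We compare $\|\mathbf H\mathbf x\|_1$ with the total variation, optimizing over all real $\mathbf H$ of a given width. This class includes polynomial, node-variant [6] and edge-variant [7] filters.

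Without a restriction on the width, a logarithmic distortion is achievable on grids by the Haar transform, whose relation to bounded variation is studied in [8]. The known general obstructions are also mild. Kislyakov [9] showed that the Sobolev space $W^{1,1}$ in two or more variables is not isomorphic to an $L_1$ space, and a related logarithmic lower bound holds for routing on meshes [10]. Ornstein's non-inequality [11] concerns operators with constant coefficients. None of these results measures the cost of a small width.

Among filters of bounded width, differences along a spanning tree have distortion governed by the tree congestion [12], which is at least $cn^{d-1}$. Spline filters lose at least a factor of order $n$ (see Section V). Sparse square factors that approximate the Laplacian quadratic form are constructed in [13], but that result concerns the $\ell_2$-norm and does not restrict the width. We are not aware of an earlier polynomial lower bound for general filters of bounded width, or of an earlier such filter with subpolynomial $\ell_1$ distortion in any dimension $d\ge2$.

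Our proofs borrow two ideas from the theory of transport equations. The lower bound is a discrete, quantitative form of renormalization [14] combined with a planar stream function, as in [15]. The construction for $d\ge3$ builds on the dyadic mixing cascades of Aizenman, Depauw and Bressan [16]-[18].

### C. Main contributions

For real square high-pass filters on $\mathbb Z_n^d$, we prove the following.

1) For $d=2$ and $\sigma\le n/2$, the optimal distortion at width $\sigma$ is $\sqrt{n/\sigma}$ up to factors logarithmic in $n$. In particular, polylogarithmic distortion requires a width within a polylogarithmic factor of the diameter.

2) For fixed $d\ge3$ and fixed $\sigma\ge4d$, the optimal distortion lies between constant multiples of $\log n$ and $\log^2n$. The new part is the upper bound. It uses nested cascades that disperse an impulse quickly wherever it is injected.

### D. Organization

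Section II defines the distortion and gives two tools for filter design. Section III treats dimension two (see Theorems III.2 and III.3), and Section IV treats higher dimensions (see Theorem IV.1). Section V contains comparisons and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

### A. Grids and total variation

The periodic grid has vertex set $V=\mathbb Z_n^d$, $n\ge3$, and edges from $v$ to $v+e_a$ for $1\le a\le d$. Let $N=n^d$ and let $\rho$ be the geodesic distance. Put

$$(\nabla\mathbf x)(v,a)=x(v+e_a)-x(v),\qquad {\rm TV}(\mathbf x)=\|\nabla\mathbf x\|_1 .$$

We write ${\rm TV}_A$ for the sum over the edges inside $A$. A *field* is a real function on the edges. A field $\mathbf F$ is *divergence-free* if $\nabla^T\mathbf F=\mathbf 0$.

We often regard $\mathbf x$ as a periodic sequence of slices $\mathbf x_t$, $t\in\mathbb Z_n$, each a signal on $X=\mathbb Z_n^{d-1}$. The index $t$ is a grid coordinate and is unrelated to the snapshots in (I.1). If ${\rm tv}$ denotes the total variation on $X$, then

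$${\rm TV}(\mathbf x)=\sum_t{\rm tv}(\mathbf x_t)+\sum_t\|\mathbf x_t-\mathbf x_{t-1}\|_1. \tag{II.1}$$

### B. High-pass filters and distortion

A *high-pass filter* is a real $N\times N$ matrix $\mathbf H$ with $\mathbf H\mathbf 1=\mathbf 0$. It has *geodesic-width*, or simply width, at most the integer $\sigma$ if $H(u,v)=0$ whenever $\rho(u,v)>\sigma$.

**Definition II.1.** The *distortion* $K(\mathbf H)$ is the least $K\in[1,\infty]$ such that, after multiplying $\mathbf H$ by a positive scalar,

$$\|\mathbf H\mathbf x\|_1\le{\rm TV}(\mathbf x)\le K\|\mathbf H\mathbf x\|_1\quad\text{for all }\mathbf x. \tag{II.2}$$

We denote by $K_d(n,\sigma)$ the infimum of $K(\mathbf H)$ over the high-pass filters on $\mathbb Z_n^d$ of width at most $\sigma$.

The scalar can be absorbed in the weight $\alpha$. Under (II.2), a minimizer of (I.1) solves the corresponding total variation problem to within a factor $K$ in objective value, for all masks and data. Conversely, take $\mathcal M=V$, $\beta=0$ and nonconstant data $\mathbf b$. As $\alpha\to0$, the ratio of the two optimal values tends to $\|\mathbf H\mathbf b\|_1/{\rm TV}(\mathbf b)$. Hence $K(\mathbf H)$ is exactly the factor by which that ratio can vary between recovery problems.

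For $d=1$ the matrix $\nabla$ is square, so $K_1(n,1)=1$. From now on $d\ge2$.

### C. Two tools for filter design

The first tool bounds the solution of a recursion by its impulse responses. Empty products are the identity.

**Lemma II.2.** Let $\mathbf Q_t$, $t\in\mathbb Z$, be an $n$-periodic sequence of matrices on $X$, and let $\mathbf G$ be an invertible matrix on $X$. Suppose that

$$\sum_{t=s}^\infty{\rm tv}(\mathbf Q_t\cdots\mathbf Q_{s+1}\mathbf G\boldsymbol\delta_w)\le\Gamma\quad\text{for all }s\in\mathbb Z,\ w\in X. \tag{II.3}$$

If $\mathbf x_t=\mathbf Q_t\mathbf x_{t-1}+\mathbf G\mathbf f_t$ for all $t\in\mathbb Z_n$, then $\sum_t{\rm tv}(\mathbf x_t)\le\Gamma\|\mathbf f\|_1$.

The second tool transfers a filter to a finer grid by adding Haar details.

**Lemma II.3.** If $3\le n'\le n$ and $s=\lfloor n/n'\rfloor$, then

$$K_d\big(n,2s(\sigma'+d)\big)\le C\big(K_d(n',\sigma')+\log(2s)\big).$$

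## III. Filters in Dimension Two

We begin with a dual form of (II.2), valid in every dimension. Part (ii) is where the lower bounds use that $\mathbf H$ is square.

**Lemma III.1.** Let $\mathbf H$ satisfy (II.2) with $K<\infty$.

(i) For every field $\mathbf F$ there is $\mathbf y$ with $\mathbf H^T\mathbf y=\nabla^T\mathbf F$ and $\|\mathbf y\|_\infty\le K\|\mathbf F\|_\infty$.

(ii) There is a vertex $v_0$ such that, for every field $\mathbf F$, the equation $\mathbf H^T\mathbf z=\nabla^T\mathbf F$ has exactly one solution with $z(v_0)=0$. It satisfies $\|\mathbf z\|_\infty\le2K\|\mathbf F\|_\infty$.

To show that $K$ is large, we therefore seek a large signal $\mathbf z$ that corresponds to a small field. We take a solution of $\mathbf H^T\mathbf y=\mathbf 0$ in a strip. By locality it generates a divergence-free field there, and in two dimensions this field has a stream function $\psi$. Multiplying $\mathbf y$ by an oscillating function of $\psi$ gives an approximate solution, and the oscillation makes it cheap to cut off. Balancing the two errors gives the following bound.

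**Theorem III.2.** Let $1\le\sigma\le n/2$ and $\nu=n/\sigma$. Every high-pass filter on $\mathbb Z_n^2$ of width at most $\sigma$ satisfies

$$K(\mathbf H)\ge c\sqrt{\frac{\nu}{\log\nu}}, \tag{III.1}$$

where $c>0$ is an absolute constant.

For the matching example, put $m=n-1$ and identify $X$ with $\{0,\dots,m\}$. Let $\mathbf Z$ be the generator of the Ehrenfest urn,

$$(\mathbf Z\mathbf g)(s)=\frac{m-s}{m}\big(g(s+1)-g(s)\big)+\frac sm\big(g(s-1)-g(s)\big),$$

and define a high-pass filter of width one by

$$(\mathbf H\mathbf x)_t=\mathbf x_t-\mathbf x_{t-1}-\mathbf Z\mathbf x_t. \tag{III.2}$$

**Theorem III.3.** The filter (III.2) has distortion at most $C\sqrt n\log n$. Moreover, for $1\le\sigma\le n/2$ and $\nu=n/\sigma$,

$$K_2(n,\sigma)\le C\big(\sqrt\nu\log\nu+\log\sigma\big). \tag{III.3}$$

**Remark III.4.** By (III.1), distortion at most $K$ on $\mathbb Z_n^2$ requires width at least $cn/(K^2\log 2K)$. In contrast, $\nabla$ is local and has no distortion, but it has two outputs per vertex. A second output channel thus achieves what no increase of the width to $n^{1-\varepsilon}$ can.

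## IV. Filters in Dimension Three and Higher

**Theorem IV.1.** For every $d\ge3$ and $n\ge3$, there is a high-pass filter on $\mathbb Z_n^d$ of width at most $4d$ with

$$K(\mathbf H)\le C\log^2n. \tag{IV.1}$$

By Lemma II.3, the main case is $n=2^k$ with $k$ large. The filter has the form

$$(\mathbf H\mathbf x)_t=\mathbf x_t-\mathbf Q_t\mathbf x_{t-1}, \tag{IV.2}$$

where each $\mathbf Q_t$ either slides lines of $X$ by one position or averages over cubes of side two.

A function on $X$ is *$j$-flat* if it is constant on each dyadic cube of side $2^j$. Let $\mathbf E_j$ be the averaging over these cubes. Every $j$-flat $\mathbf g$ satisfies

$${\rm tv}(\mathbf g)\le2d\,2^{-j}\|\mathbf g\|_1. \tag{IV.3}$$

A *$j$-shear* is a permutation $w\mapsto w+\epsilon(w)e_a$ of $X$, where $\epsilon:X\to\{0,\pm1\}$ is $j$-flat and independent of the coordinate $w_a$. We identify it with the matrix $\mathbf S$ that transports signals accordingly. A $j$-shear is also a $j'$-shear for $j'\le j$, and $\mathbf S^{2^j}$ preserves $j$-flatness. The identity and the unit translations $\mathbf T_1,\dots,\mathbf T_{d-1}$ are $k$-shears.

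For $2\le i\le k$, let $\mathbf P_i$ be the permutation that exchanges, in every coordinate, the binary digits of weights $2^{i-2}$ and $2^{i-1}$.

**Lemma IV.2.** Let $d\ge3$.

(i) If $\mathbf S$ is a $j$-shear and $\mathbf g$ is $j$-flat, then ${\rm tv}(\mathbf S^t\mathbf g)\le2d\,{\rm tv}(\mathbf g)$ for $0\le t\le2^j$.

(ii) There is an integer $b=b(d)$ such that each $\mathbf P_i$ factors as $\mathbf S_{i,b}^{2^{i-2}}\cdots\mathbf S_{i,1}^{2^{i-2}}$, with $(i-2)$-shears $\mathbf S_{i,1},\dots,\mathbf S_{i,b}$.

Successive exchanges carry a digit down to the lowest position, where $\mathbf E_1$ averages it out. A single cascade of this kind is insufficient, because an impulse injected during a long shear would stay concentrated for a long time. We therefore interrupt every long shear with smaller cascades, including the shears inside cascades.

A *word* is a finite sequence of steps, executed from left to right. Each step is a shear or $\mathbf E_1$.

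---

**Algorithm IV.1** Construction of the sequence $\mathbf Q_t$

**Parameters:** $B=b(2d)^{b+1}$, $\gamma=\lceil\log_2(Bk)\rceil$, and $h=k-2-\gamma\ge1$.

1) Define words $\mathcal R_j(\mathbf S)$, for $j$-shears $\mathbf S$, and $\mathcal A_i$ recursively. The word $\mathcal A_i$ is empty for $i\le0$, and

$$\mathcal R_0(\mathbf S)=(\mathbf S),\qquad \mathcal R_j(\mathbf S)=\mathcal R_{j-1}(\mathbf S)\,\mathcal A_{j-\gamma}\,\mathcal R_{j-1}(\mathbf S),$$

$$\mathcal A_1=(\mathbf E_1),\qquad \mathcal A_i=\mathcal R_{i-2}(\mathbf S_{i,1})\cdots\mathcal R_{i-2}(\mathbf S_{i,b})\,\mathcal A_{i-1}.$$

2) Form $\Omega=\mathcal R_{h+\gamma}(\mathbf I)\,\mathcal R_{h-1}(\mathbf T_1)\cdots\mathcal R_{h-1}(\mathbf T_{d-1})$.

3) Insert at most three identity steps after each step of $\Omega$, so that the length becomes $n$. Output the steps as $\mathbf Q_1,\dots,\mathbf Q_n$.

---

The *cost* of a word on an input $\mathbf g$ is the sum of ${\rm tv}$ over the states reached after each step.

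**Lemma IV.3.** For $0\le j\le k$ and $1\le i\le k$ the following hold.

(i) $\mathcal R_j(\mathbf S)$ has length between $2^j$ and $2^{j+1}$. It maps a $j$-flat $\mathbf g$ to $\mathbf S^{2^j}\mathbf g$, at cost at most $2^{j+1}\max_{0\le t\le2^j}{\rm tv}(\mathbf S^t\mathbf g)$.

(ii) $\mathcal A_i$ has length at most $B2^i$. It maps an $(i-1)$-flat $\mathbf g$ to $\mathbf E_i\mathbf g$, at cost at most

$$B\big(2^i\,{\rm tv}(\mathbf E_i\mathbf g)+i\,\|\mathbf g-\mathbf E_i\mathbf g\|_1\big).$$

In particular, the length of $\Omega$ lies between $n/4$ and $n/2+(d-1)2^h\le n$, so step 3 is possible. The proof of Theorem IV.1 shows that an impulse gains each level of flatness at cost $O(k)$.

The bound (IV.1) is within one logarithm of the optimum. The next statement is a variant of the classical obstruction in [9], [10], and we prove it for completeness.

**Proposition IV.4.** For $d\ge2$ and $\sigma\ge1$, we have $K_d(n,\sigma)\ge c\log n$, where $c>0$ depends only on $d$ and $\sigma$.

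## V. Examples and Comparisons

### A. Spline filters

The filter used in [1] is $\mathbf H=(\mathbf L^{\rm rw}/2)^s$, where $\mathbf L^{\rm rw}$ is the random-walk Laplacian. For $x(v)=\cos(2\pi v_1/n)$ we have $\|\mathbf H\mathbf x\|_1\le(\pi/n)^{2s}N$ and ${\rm TV}(\mathbf x)\ge2N/n$. For an impulse, ${\rm TV}(\boldsymbol\delta_v)=2d$, while $\|\mathbf H\boldsymbol\delta_v\|_1\ge H(v,v)\ge2^{-s}$ by Jensen's inequality. Hence $K(\mathbf H)\ge cn^{2s-1}$, with $c$ depending on $d$ and $s$.

### B. Spanning tree filters

The edge-isoperimetric inequality for grids [19] gives

$${\rm TV}(\mathbf 1_A)\ge c|A|^{1-1/d}\quad\text{whenever }|A|\le N/2. \tag{V.1}$$

Let $\mathbf H$ take the difference between each vertex and its parent in a rooted spanning tree. The tree has degree at most $2d$, so one of its edges separates two parts of size at least $cN$. The indicator of either part has $\|\mathbf H\mathbf x\|_1=1$. Comparing with an impulse and using (V.1) gives $K(\mathbf H)\ge cn^{d-1}$.

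TABLE I: Distortion on $\mathbb Z_n^d$, with constants omitted.

| Filter | Width | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Spline of order $s$ | $s$ | $\ge n^{2s-1}$ | $\ge n^{2s-1}$ |
| Spanning tree | $1$ | $\ge n$ | $\ge n^{d-1}$ |
| Haar (Lemma II.3, $n'=3$) | $O(n)$ | $\le\log n$ | $\le\log n$ |
| Theorems III.3 and IV.1 | $\le4d$ | $\le\sqrt n\log n$ | $\le\log^2n$ |
| Every high-pass filter | fixed | $\ge\sqrt{n/\log n}$ | $\ge\log n$ |

## VI. Conclusions

On periodic grids, the choice of filter in the $\ell_1$ penalty of [1] can reduce the distortion to $\sqrt{n/\sigma}$ in dimension two, up to logarithms, and no further. In higher dimensions a filter of constant width attains $O(\log^2n)$.

These results concern the penalty and the optimal value of the recovery problem. They do not bound the recovery error on a particular signal class. The constant in Theorem IV.1 is large, so that filter is an existence result rather than a practical design. The exact logarithmic factors remain open.

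## VII. Appendix

### A. Proof of Lemma II.2

Extend all sequences periodically and put $\mathbf U(t,s)=\mathbf Q_t\cdots\mathbf Q_{s+1}$. For $j\ge1$,

$$\mathbf x_t=\mathbf U(t+jn,t)\mathbf x_t+\sum_{s=t-jn+1}^t\mathbf U(t,s)\mathbf G\mathbf f_s .$$

Since $\mathbf G$ is invertible, (II.3) shows that the variation of the first term tends to zero as $j\to\infty$. Summing over one period of $t$ and using periodicity,

$$\sum_{t\in\mathbb Z_n}{\rm tv}(\mathbf x_t)\le\sum_{s=1}^n\sum_{t\ge s}{\rm tv}\big(\mathbf U(t,s)\mathbf G\mathbf f_s\big)\le\Gamma\|\mathbf f\|_1 .\qquad\blacksquare$$

### B. Proof of Lemma II.3

Suppose two boxes $R_1,R_2$ are adjacent along a full face and all their sides are comparable to $\ell$. On each line perpendicular to that face, the means over the two boxes differ by at most the variation along the line. Averaging over the lines gives

$$\ell^{d-1}|\bar x_{R_1}-\bar x_{R_2}|\le C\,{\rm TV}_{R_1\cup R_2}(\mathbf x). \tag{VII.1}$$

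Partition $\mathbb Z_n$ into $n'$ intervals of length $s$ or $s+1$. Their products are blocks indexed by $\mathbb Z_{n'}^d$. Let $\mathbf x'$ be the signal of block means, and let $\mathbf H'$ be a filter on $\mathbb Z_{n'}^d$ of width at most $\sigma'$ satisfying (II.2) with constant $K'$.

Split each block recursively into single vertices. At each stage, cut a longest side of the current box $R$, of length $\ell(R)$, as evenly as possible to obtain $R_1$ and $R_2$. Aspect ratios stay at most $3$, and the depth is at most $D=d\lceil\log_2(2s)\rceil$. A block $Q$ undergoes $|Q|-1$ splits.

Assign to the vertices of $Q$ the output $s^{d-1}(\mathbf H'\mathbf x')(Q)$ and the $|Q|-1$ outputs $D^{-1}\ell(R)^{d-1}(\bar x_{R_1}-\bar x_{R_2})$. This defines a high-pass filter $\mathbf H$ of width at most $2s(\sigma'+d)$. By (VII.1), $\|\mathbf H\mathbf x\|_1\le C\,{\rm TV}(\mathbf x)$. In the other direction,

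$$\mathbf x=\sum_Q\bar x_Q\mathbf 1_Q+\sum_R(\bar x_{R_1}-\bar x_{R_2})\frac{|R_2|\mathbf 1_{R_1}-|R_1|\mathbf 1_{R_2}}{|R|}.$$

The first sum has variation at most $Cs^{d-1}{\rm TV}(\mathbf x')$, and each fraction has variation at most $C\ell(R)^{d-1}$. Hence ${\rm TV}(\mathbf x)\le C(K'+D)\|\mathbf H\mathbf x\|_1$. $\blacksquare$

### C. Proof of Lemma III.1

By (II.2), the functional $\mathbf H\mathbf x\mapsto\langle\mathbf F,\nabla\mathbf x\rangle$ is well defined on the range of $\mathbf H$ and has norm at most $K\|\mathbf F\|_\infty$ with respect to $\ell_1$. A Hahn-Banach extension gives (i).

The kernel of $\mathbf H$ consists of the constants. As $\mathbf H$ is square, the kernel of $\mathbf H^T$ is spanned by one vector $\mathbf y_0$. Choose $v_0$ and normalize so that $y_0(v_0)=\|\mathbf y_0\|_\infty=1$. With $\mathbf y$ from (i), the only solution vanishing at $v_0$ is $\mathbf z=\mathbf y-y(v_0)\mathbf y_0$, and (ii) follows. $\blacksquare$

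### D. Proof of Theorem III.2

Let $K=K(\mathbf H)$. Since $K\ge1$, we may assume that $\nu$ exceeds a large absolute constant. We may also assume $K\le\sqrt\nu/(4\pi)$. Normalize $\mathbf H$ as in (II.2).

Write vertices as $(u,w)$. The edges from $(u,w)$ to $(u+1,w)$ and to $(u,w+1)$ are *based at* $(u,w)$. The values of a field $\mathbf J$ on them are $J_1(u,w)$ and $J_2(u,w)$.

*Step 1: Local fields.* Partition $\mathbb Z_n$ into intervals of length $\sigma$ and at most one shorter interval. Call their products cells. Replacing each interval that starts at $p$ by $[p-\sigma,p+2\sigma)$ enlarges a cell $Q$ to a square $Q^+$ of side $3\sigma$. Each vertex lies in at most $16$ of these squares.

Given $\mathbf x$, let $\tilde{\mathbf x}$ equal $\mathbf x$ on $Q^+$ and $\bar x_{Q^+}$ elsewhere. A value on the left side of $Q^+$ differs from its row mean by at most the variation along that row. A row mean differs from $\bar x_{Q^+}$ by at most $(3\sigma)^{-1}$ times the vertical variation in $Q^+$. So the edges leaving the left side contribute at most ${\rm TV}_{Q^+}(\mathbf x)$ to ${\rm TV}(\tilde{\mathbf x})$. The same holds for the other three sides, and thus ${\rm TV}(\tilde{\mathbf x})\le5\,{\rm TV}_{Q^+}(\mathbf x)$.

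For any $\mathbf y$, let $\mathbf y_Q$ equal $\mathbf y$ on $Q$ and zero elsewhere. Since $\mathbf H\mathbf x=\mathbf H\tilde{\mathbf x}$ on $Q$,

$$|\langle\mathbf y_Q,\mathbf H\mathbf x\rangle|\le5\|\mathbf y_Q\|_\infty{\rm TV}_{Q^+}(\mathbf x).$$

By Hahn-Banach there is a field $\mathbf J^Q$, supported on the edges inside $Q^+$, such that

$$\mathbf H^T\mathbf y_Q=\nabla^T\mathbf J^Q,\qquad\|\mathbf J^Q\|_\infty\le5\|\mathbf y_Q\|_\infty. \tag{VII.2}$$

*Step 2: A strip that carries flux.* Choose coordinates so that the vertex $v_0$ of Lemma III.1 lies in column $0$. Let $\mathbf F^0$ equal $1$ on the horizontal edges based at $0\le u<\lfloor n/2\rfloor$, and $0$ on all other edges. By Lemma III.1(i), fix $\mathbf y$ with $\mathbf H^T\mathbf y=\nabla^T\mathbf F^0$ and $\|\mathbf y\|_\infty\le K$. For this $\mathbf y$, put $\mathbf J=\sum_Q\mathbf J^Q$.

The field $\mathbf J-\mathbf F^0$ is divergence-free. Consequently $\mathbf J$ is divergence-free off columns $0$ and $\lfloor n/2\rfloor$. The flux $\sum_wJ_1(u,w)$ is constant on each of the two strips between these columns, and the two constants differ by $n$. Choose a strip whose flux $\Phi$ satisfies $|\Phi|\ge n/2$.

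Now move the origin of $u$ to a middle column of this strip. The columns $|u|\le n/5$ lie in its interior and do not contain $v_0$. For a function $\psi$, define

$$(\nabla^\perp\psi)_1(u,w)=\psi(u,w)-\psi(u,w-1),\qquad(\nabla^\perp\psi)_2(u,w)=\psi(u-1,w)-\psi(u,w).$$

Every field of this form is divergence-free. Conversely, the strip becomes simply connected when $w$ is lifted to $\mathbb Z$, so on the lifted strip there is $\psi$ with

$$\mathbf J=\nabla^\perp\psi,\qquad\psi(u,w+n)=\psi(u,w)+\Phi. \tag{VII.3}$$

*Step 3: Choice of scales.* Let $\mu(a)=\max\{|y(u,w)|:|u|\le a\}$. By (VII.2), an edge $e$ based at $(u,w)$ satisfies

$$\sum_Q|J^Q(e)|\le80\,\mu(|u|+3\sigma). \tag{VII.4}$$

Since $|\Phi|\ge n/2$, this gives $\mu(3\sigma)\ge1/160$.

Put $\ell=\lceil\log_2(160K)\rceil$ and $r=n/(10(\ell+1))$. Then $\ell+1\le C\log\nu$, so $r\ge10\sigma$ for large $\nu$. The numbers $\mu(2rj)$, $1\le j\le\ell+1$, lie in $[1/160,K]$, and therefore cannot more than double at every step. Hence there is $a$ with

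$$a+2r\le n/5,\qquad\mu(a+2r)\le2M,\qquad M:=\mu(a)>0. \tag{VII.5}$$

Set $\lambda_0=M\sqrt{\sigma r}$. Then $\lambda_0\le K\sqrt{\sigma n}\le n/(4\pi)\le|\Phi|/(2\pi)$. So we can choose $\lambda\in[\lambda_0/2,\lambda_0]$ such that $\Phi/(2\pi\lambda)$ is an integer.

*Step 4: Modulation.* Pick a vertex $p_Q$ in each cell. Let $Q^*$ be a cell containing a vertex with $|u|\le a$ at which $|y|=M$. Let $\eta(u)$ equal $1$ for $|u|\le a+\sigma$, vanish for $|u|\ge a+\sigma+r$, and be linear in between. Define

$$\varphi(s)=\lambda\sin\frac{s-\psi(p_{Q^*})}{\lambda},\qquad\Psi=\eta\,\varphi(\psi),\qquad\chi=\eta\,\varphi'(\psi).$$

By (VII.3) and the choice of $\lambda$, both $\Psi$ and $\chi$ are well defined on $V$, with value zero outside the strip. Put

$$\mathbf z=\sum_Q\chi(p_Q)\mathbf y_Q,\qquad\mathbf F=\sum_Q\chi(p_Q)\mathbf J^Q-\nabla^\perp\Psi .$$

Then $\mathbf H^T\mathbf z=\nabla^T\mathbf F$ and $z(v_0)=0$. Also $\|\mathbf z\|_\infty\ge M$, because $\chi(p_{Q^*})=1$. Lemma III.1(ii) gives

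$$M\le2K\|\mathbf F\|_\infty. \tag{VII.6}$$

*Step 5: The field is small.* Let $e$ be based at $p=(u,w)$. If $|u|>a+r+4\sigma$, then $F(e)=0$. Otherwise write

$$F(e)=\sum_Q\big(\chi(p_Q)-\chi(p)\big)J^Q(e)+\big(\chi(p)J(e)-(\nabla^\perp\Psi)(e)\big).$$

Each square $Q^+$ containing $e$ lies in the columns $|u|\le a+r+7\sigma$. By (VII.4), (VII.5) and $r\ge10\sigma$, we have $\sum_{Q'}|J^{Q'}|\le160M$ on all edges based in those columns. Thus $\psi$ oscillates by at most $C\sigma M$ on a lift of $Q^+$. Since $|\varphi'|\le1$ and $|\varphi''|\le1/\lambda$, the sum over $Q$ has absolute value at most $CM(\sigma/r+\sigma M/\lambda)$.

By Taylor's formula and $|\varphi|\le\lambda$, the last bracket has absolute value at most $CM^2/\lambda+\lambda/r$. Altogether,

$$\|\mathbf F\|_\infty\le C\Big(\frac{\sigma M}{r}+\frac{\sigma M^2}{\lambda}+\frac\lambda r\Big)\le CM\sqrt{\frac\sigma r}.$$

Now (VII.6) yields $K\ge c\sqrt{r/\sigma}\ge c\sqrt{\nu/\log\nu}$. $\blacksquare$

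### E. Proof of Theorem III.3

Let $\mathbf f=\mathbf H\mathbf x$. Then $\mathbf x_t=\mathbf G\mathbf x_{t-1}+\mathbf G\mathbf f_t$ with $\mathbf G=(\mathbf I-\mathbf Z)^{-1}$. For $j\ge1$,

$$\mathbf G^j=\int_0^\infty\frac{\tau^{j-1}e^{-\tau}}{(j-1)!}\,e^{\tau\mathbf Z}\,d\tau .$$

The scalar weights sum to one over $j$. Hence (II.3) holds with $\mathbf Q_t=\mathbf G$ and

$$\Gamma=\max_w\int_0^\infty{\rm tv}\big(P_\tau(\cdot,w)\big)\,d\tau,\qquad P_\tau(s,w)=e^{\tau\mathbf Z}(s,w).$$

The chain generated by $\mathbf Z$ counts the ones among $m$ independent bits, each flipping at rate $1/m$. Put $\theta=e^{-2\tau/m}$. Then $P_\tau(s,\cdot)$ is the law of a sum of $m$ independent Bernoulli variables, of which $s$ have mean $(1+\theta)/2$ and the rest have mean $(1-\theta)/2$. We use three consequences.

First, Fourier inversion gives

$$P_\tau(s,w)\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1-(1-\theta^2)\sin^2\frac\xi2\Big)^{m/2}d\xi\le C\min(\tau,m)^{-1/2}.$$

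Second, $P_\tau(\cdot,w)$ is unimodal for $\tau>0$. Newton's inequalities [20] state that if $\sum_{s=0}^ma_sz^s$ has positive coefficients and only real roots, then $a_s/\binom ms$ is log-concave in $s$. They apply to $a_s=P_\tau(w,s)$, and reversibility gives $P_\tau(s,w)=\binom mwP_\tau(w,s)/\binom ms$. A nonnegative unimodal sequence has cyclic variation at most twice its maximum, so

$${\rm tv}\big(P_\tau(\cdot,w)\big)\le C\min(\tau,m)^{-1/2}.$$

Third, increasing $s$ by one changes the mean of one bit by $\theta$. So $|P_\tau(s+1,w)-P_\tau(s,w)|\le\theta$ for $s<m$, and ${\rm tv}(P_\tau(\cdot,w))\le2m\theta$.

Using the last bound for $\tau\ge m\log m$ and the preceding one otherwise gives $\Gamma\le C\sqrt n\log n$. Since $\|\mathbf Z\mathbf g\|_1\le2\,{\rm tv}(\mathbf g)$, (II.1) and Lemma II.2 yield

$$\|\mathbf H\mathbf x\|_1\le2\,{\rm TV}(\mathbf x),\qquad{\rm TV}(\mathbf x)\le(1+3\Gamma)\|\mathbf H\mathbf x\|_1 .$$

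This proves the first assertion, and also (III.3) for $\sigma<6$. For $\sigma\ge6$, apply Lemma II.3 with $n'=\lceil6n/\sigma\rceil$ and $\sigma'=1$. $\blacksquare$

### F. Proof of Lemma IV.2

(i) Group the lines parallel to $e_a$ into tubes whose cross-sections are dyadic cubes of side $2^j$. The lines of one tube carry the same signal and move together. Thus only the edges between different tubes can change their total contribution. For two adjacent lines in different tubes, the contribution increases by at most $t$ times the sum of the variations along the two lines.

A tube has $2^{j(d-2)}$ lines and at most $2(d-2)2^{j(d-3)}$ adjacencies with outside lines. The total increase is therefore at most $2(d-2)\,t\,2^{-j}\,{\rm tv}(\mathbf g)$, which proves (i).

(ii) Collapse each dyadic cube of side $2^{i-2}$ to a point. A $0$-shear of the resulting torus corresponds to $\mathbf S^{2^{i-2}}$ for an $(i-2)$-shear $\mathbf S$. This torus is tiled by copies of $Y=\{0,1,2,3\}^{d-1}$, and $\mathbf P_i$ acts by the same involution on every copy. The involution does not depend on $i$ or $k$. It has $2^{d-1}$ fixed points, so it consists of $2^{d-2}(2^{d-1}-1)$ transpositions and is even.

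Take $p\in Y$ and signed unit vectors $e,e'$ along two different axes, with $p+e,\,p+e'\in Y$. Two axes are available because $d\ge3$. Let $\Sigma$ be the set of points congruent to $p$ modulo $4$. Let the shear $U$ shift by $e$ those lines parallel to $e$ that meet $\Sigma$, and define $U'$ in the same way from $e'$.

The supports of $U$ and $U'$ intersect exactly in $\Sigma$, and each of $U^{\pm1},U'^{\pm1}$ moves $\Sigma$ off itself. It follows that $UU'U^{-1}U'^{-1}$ maps

$$z\mapsto z+e\mapsto z+e'\mapsto z\qquad(z\in\Sigma)$$

and fixes all other points. So four shears perform the 3-cycle $(p,p+e,p+e')$ in every copy of $Y$.

Any two adjacent points of $Y$ lie in such a triple. A family of 3-cycles whose supports form a connected hypergraph on a finite set generates its alternating group. Hence the involution is a product of these 3-cycles, and the number of factors depends only on $d$. $\blacksquare$

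### G. Proof of Lemma IV.3

Put $a_j=1+jB2^{-\gamma}\le2$. We prove both parts by simultaneous induction on the index, with $a_j2^j$ in place of $2^{j+1}$ in (i). The cases $\mathcal R_0$ and $\mathcal A_1$ are immediate, as is the lower bound on the length.

Consider $\mathcal R_j(\mathbf S)$, and let $M=\max_{0\le t\le2^j}{\rm tv}(\mathbf S^t\mathbf g)$. The first copy of $\mathcal R_{j-1}(\mathbf S)$ produces $\mathbf S^{2^{j-1}}\mathbf g$, which is $(j-1)$-flat. Since $\gamma\ge1$, the middle word returns this state unchanged, at cost at most $B2^{j-\gamma}M$. The second copy then produces $\mathbf S^{2^j}\mathbf g$. The total cost is at most

$$\big(a_{j-1}2^j+B2^{j-\gamma}\big)M=a_j2^jM .$$

The same computation without $M$ bounds the length.

Consider $\mathcal A_i$ with $i\ge2$ and an $(i-1)$-flat input $\mathbf g$. Its first $b$ words preserve $(i-2)$-flatness and together produce $\mathbf P_i\mathbf g$. By Lemma IV.2(i), their cost is at most

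$$b(2d)^b\,2^{i-1}{\rm tv}(\mathbf g)\le B\big(2^{i-1}{\rm tv}(\mathbf E_i\mathbf g)+\|\mathbf g-\mathbf E_i\mathbf g\|_1\big),$$

where we applied (IV.3) to $\mathbf g-\mathbf E_i\mathbf g$. Since $\mathbf g$ does not depend on the digits of weight below $2^{i-1}$,

$$\mathbf E_{i-1}\mathbf P_i\mathbf g=\mathbf E_i\mathbf g,\qquad\|\mathbf P_i\mathbf g-\mathbf E_i\mathbf g\|_1=\|\mathbf g-\mathbf E_i\mathbf g\|_1 .$$

So $\mathcal A_{i-1}$ finishes with $\mathbf E_i\mathbf g$, at cost at most $B(2^{i-1}{\rm tv}(\mathbf E_i\mathbf g)+(i-1)\|\mathbf g-\mathbf E_i\mathbf g\|_1)$. Adding the two costs gives the bound in (ii). The length is at most $b2^{i-1}+B2^{i-1}\le B2^i$. $\blacksquare$

### H. Proof of Theorem IV.1

For $n$ bounded in terms of $d$, the Laplacian is a suitable filter. Suppose next that $n=2^k$ and $h\ge1$. We show that an impulse inserted anywhere in the periodic word $\cdots\Omega\Omega\cdots$ has total future cost $O(k^2)$. No step increases the $\ell_1$-norm, so every state has norm at most one. Note also that $2^\gamma=O(k)$.

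*Step 1: Factorizations.* For $0\le l\le h+\gamma$, repeatedly expand every $\mathcal R_j$ with $j>l$ and every $\mathcal A_i$ with $i>l+1$, and discard empty words. We call the result the level-$l$ factorization. It refines the factorizations of higher levels.

Its factors are words $\mathcal R_l(\mathbf S)$, words $\mathcal A_i$ with $1\le i\le l+1$, and, only if $l\ge h$, the $d-1$ shorter translation words that close each period. At level $0$ the factors are single steps. We claim the following.

(a) Each $\mathcal A$-factor is immediately followed by an $\mathcal R_l$-factor.

(b) Two $\mathcal A_{l+1}$-factors are separated by at least $2^{l+\gamma}$ steps.

(c) Any $C2^l$ consecutive steps contain a complete $\mathcal R_l$-factor.

Indeed, a factor $\mathcal A_i$ is the final part of the middle word $\mathcal A_{j-\gamma}$ of an expanded $\mathcal R_j$, where $j>l$ and $j-\gamma\ge i$. It is followed by $\mathcal R_{j-1}$, which begins with $\mathcal R_l$. This proves (a).

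If $i=l+1$, then $\mathcal R_{j-1}$ begins with $\mathcal R_{l+\gamma}$. That word has length at least $2^{l+\gamma}$ and involves only words $\mathcal A_{i'}$ with $i'\le l$. This proves (b). Finally, all factors have length $O(2^l)$ and each period begins with an $\mathcal R_l$-factor, so (a) implies (c).

*Step 2: Gaining one level.* Let $l\le h-1$, and suppose the state is $l$-flat at a boundary between level-$l$ factors. By Lemma IV.3, it is $l$-flat at every later such boundary. By Lemma IV.3, Lemma IV.2(i) and (IV.3), each later factor costs $O(1)$, except that $\mathcal A_{l+1}$ costs $O(k)$.

Apply (c) at level $l+1+\gamma$. Within $O(2^{l+\gamma})$ steps, the state passes through the middle word $\mathcal A_{l+1}$ of some $\mathcal R_{l+1+\gamma}$. This middle word is a factor at both levels $l$ and $l+1$. At its end the state is therefore $(l+1)$-flat and sits at a level-$(l+1)$ boundary.

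By (a), the steps used comprise $O(2^\gamma)$ level-$l$ factors. By (b), only $O(1)$ of them are $\mathcal A_{l+1}$. So the new level is gained at cost $O(k)$.

The impulse starts as a $0$-flat state at a level-$0$ boundary. After total cost $O(k^2)$, it has become an $h$-flat state $\mathbf g$ at the end of the middle word of $\mathcal R_{h+\gamma}(\mathbf I)$.

*Step 3: The coarsest scales.* From that point on, the following word is repeated:

$$\mathcal R_{h+\gamma-1}(\mathbf I)\ \mathcal R_{h-1}(\mathbf T_1)\cdots\mathcal R_{h-1}(\mathbf T_{d-1})\ \mathcal R_{h+\gamma-1}(\mathbf I)\ \mathcal A_h .$$

Each $\mathcal R_{h+\gamma-1}(\mathbf I)$ consists of $O(2^\gamma)$ words $\mathcal R_{h-1}(\mathbf I)$ and $\mathcal A_i$ with $i\le h-1$, all of which fix $(h-1)$-flat states. So the input $\mathbf g'$ of $\mathcal A_h$ is the translate of $\mathbf g$ by $2^{h-1}(1,\dots,1)$.

The output $\mathbf W\mathbf g:=\mathbf E_h\mathbf g'$ is the average of the translates of $\mathbf g$ by the vectors in $\{0,2^h\}^{d-1}$. In particular, ${\rm tv}(\mathbf W\mathbf g)\le{\rm tv}(\mathbf g)$ and $\|\mathbf g'-\mathbf W\mathbf g\|_1\le2^{h-1}{\rm tv}(\mathbf g)$. By Lemma IV.3, one repetition costs at most $Ck2^h\,{\rm tv}(\mathbf g)$.

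Let $q=n/2^h=O(k)$. Let $\omega_p$ be the variation on $\mathbb Z_q$ of the binomial law ${\rm Bin}(p,1/2)$ reduced modulo $q$. Expanding $\mathbf g$ in indicators of dyadic cubes gives $2^h\,{\rm tv}(\mathbf W^p\mathbf g)\le(d-1)\omega_p$.

On $\mathbb Z$ the binomial law is unimodal with maximum $O((p+1)^{-1/2})$, and reduction modulo $q$ does not increase variation. Hence $\omega_p\le C(p+1)^{-1/2}$. For $p\ge q^2$, the Cauchy-Schwarz inequality and Parseval's identity give

$$\omega_p\le\Big(\sum_{j=1}^{q-1}4\sin^2\frac{\pi j}q\,\cos^{2p}\frac{\pi j}q\Big)^{1/2}\le\frac Cq\,e^{-p/q^2}.$$

Thus $\sum_{p\ge0}\omega_p\le Cq$, and all the repetitions together cost $O(kq)=O(k^2)$.

*Step 4: The filter.* After the identity steps are inserted, each state occurs at most four times in a row. So (II.3) holds with $\mathbf G=\mathbf I$ and $\Gamma=O(k^2)$.

Every step satisfies $\mathbf Q_t\mathbf 1=\mathbf 1$ and $\|\mathbf g-\mathbf Q_t\mathbf g\|_1\le C\,{\rm tv}(\mathbf g)$, and has width at most $d-1$ on $X$. Hence (IV.2) is a high-pass filter of width at most $d$. By (II.1) and Lemma II.2,

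$$\|\mathbf H\mathbf x\|_1\le C\,{\rm TV}(\mathbf x),\qquad{\rm TV}(\mathbf x)\le(1+C\Gamma)\|\mathbf H\mathbf x\|_1 .$$

For general large $n$, apply Lemma II.3 with $\sigma'=d$ and with $n'$ the largest power of two not exceeding $n$. Then $s=1$ and the width is at most $4d$. $\blacksquare$

### I. Proof of Proposition IV.4

Here constants may also depend on $\sigma$. Let $\mathbf H$ have width at most $\sigma$ and satisfy (II.2). Every signal of mean zero lies in the range of $\nabla^T$. So Lemma III.1(ii) gives $\mathbf z_w$ with $\mathbf H^T\mathbf z_w=\boldsymbol\delta_w-N^{-1}\mathbf 1$ and $z_w(v_0)=0$. Put $g_v(w)=z_w(v)$.

By uniqueness, $\sum_w\mathbf z_w=\mathbf 0$, so $\mathbf g_v$ has mean zero. Moreover, $\langle\mathbf F,\nabla\mathbf g_v\rangle$ is the value at $v$ of the solution in Lemma III.1(ii). Hence ${\rm TV}(\mathbf g_v)\le2K$.

Every $\mathbf g$ of mean zero satisfies

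$$\sum_w\frac{|g(w)|}{1+\rho(v,w)}\le C\,{\rm TV}(\mathbf g). \tag{VII.7}$$

By decomposition into level sets, it suffices to check this for $\mathbf g=\mathbf 1_A-(|A|/N)\mathbf 1$ with $|A|\le N/2$. For such $\mathbf g$ the left side is at most $C|A|^{1-1/d}$, and (V.1) applies.

Fix $w$ and let $x(v)=-\log(1+\rho(v,w))$. Testing (II.2) on impulses shows that the entries of $\mathbf H$ are bounded by $2d$. Together with $\mathbf H\mathbf 1=\mathbf 0$, this gives $|(\mathbf H\mathbf x)(v)|\le C/(1+\rho(v,w))$. Therefore

$$c\log n\le x(w)-\bar x_V=\langle\mathbf z_w,\mathbf H\mathbf x\rangle\le C\sum_v\frac{|g_v(w)|}{1+\rho(v,w)} .$$

Summing over $w$ and applying (VII.7) gives $cN\log n\le CNK$. $\blacksquare$

## References

[1] J. Jiang, D. B. Tay, Q. Sun, and S. Ouyang. Recovery of time-varying graph signals via distributed algorithms on regularized problems. *IEEE Transactions on Signal and Information Processing over Networks*, 6, 2020.

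[2] A. Sandryhaila and J. M. F. Moura. Discrete signal processing on graphs: Frequency analysis. *IEEE Transactions on Signal Processing*, 62(12):3042–3054, 2014.

[3] S. Chen, A. Sandryhaila, J. M. F. Moura, and J. Kovačević. Signal recovery on graphs: Variation minimization. *IEEE Transactions on Signal Processing*, 63(17):4609–4624, 2015.

[4] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[5] Y.-X. Wang, J. Sharpnack, A. J. Smola, and R. J. Tibshirani. Trend filtering on graphs. *Journal of Machine Learning Research*, 17(105):1–41, 2016.

[6] S. Segarra, A. G. Marques, and A. Ribeiro. Optimal graph-filter design and applications to distributed linear network operators. *IEEE Transactions on Signal Processing*, 65(15):4117–4131, 2017.

[7] M. Coutino, E. Isufi, and G. Leus. Advances in distributed graph filtering. *IEEE Transactions on Signal Processing*, 67(9):2320–2333, 2019.

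[8] A. Cohen, R. DeVore, P. Petrushev, and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 121:587–628, 1999.

[9] S. V. Kislyakov. Sobolev imbedding operators and the nonisomorphism of certain Banach spaces. *Functional Analysis and Its Applications*, 9:290–294, 1975.

[10] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *38th IEEE Symposium on Foundations of Computer Science*, 1997.

[11] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Archive for Rational Mechanics and Analysis*, 11:40–49, 1962.

[12] M. I. Ostrovskii. Minimal congestion trees. *Discrete Mathematics*, 285:219–226, 2004.

[13] Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

[14] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

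[15] G. Alberti, S. Bianchini, and G. Crippa. A uniqueness result for the continuity equation in two dimensions. *Journal of the European Mathematical Society*, 16:201–234, 2014.

[16] M. Aizenman. On vector fields as generators of flows: A counterexample to Nelson's conjecture. *Annals of Mathematics*, 107:287–296, 1978.

[17] N. Depauw. Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *Comptes Rendus Mathématique*, 337:249–252, 2003.

[18] A. Bressan. A lemma and a conjecture on the cost of rearrangements. *Rendiconti del Seminario Matematico della Università di Padova*, 110:97–102, 2003.

[19] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314, 1991.

[20] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
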